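# The Complexity of Computing and Approximating Average Cost Optimal (s,S) Inventory Policies

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the complexity of the classical stationary inventory model with backlogging, a fixed set-up cost, linear holding and shortage costs, and the average cost criterion. The demand takes finitely many values, written in binary, and the lead time is written in unary. Computing an optimal (s,S) policy is $\mathrm{NP}^{\mathrm{PP}}$-hard, even for zero lead time and any fixed positive rational cost rates. If an order cycle can contain only polynomially many positive demands, comparing the cost of one policy with a threshold is PP-complete, while comparing the minimal cost with a threshold is $\mathrm{NP}^{\mathrm{PP}}$-complete. Thus optimization is harder than evaluation unless $\mathrm{P}^{\mathrm{PP}}=\mathrm{NP}^{\mathrm{PP}}$. On the other hand, an iterative method finds a policy with certified relative error at most $\varepsilon$ in time polynomial in $1/\varepsilon$ and the size of the data. For fixed cost rates and polynomially bounded demands, time polynomial in $\log(1/\varepsilon)$ and the size suffices.

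## 1. The model and preliminaries

A single item is reviewed periodically. The demands in successive periods are independent and have a common distribution $\phi$ on the non-negative integers, with finite support and mean $\mu>0$. Write $\phi^t$ for its $t$-fold convolution. Shortages are backlogged, an order costs $K>0$, and delivery takes $\lambda$ periods. With holding and shortage cost rates $h,p>0$, an inventory position $y$ after ordering is charged

$$L(y)=\sum_j\{h(y-j)^++p(j-y)^+\}\,\phi^{\lambda+1}(j). \tag{1}$$

Let $S_0$ minimize $L$, and let $[r,R]$ be the interval of integers on which $L\le K+L(S_0)$. In Lemma 1 and Theorem 4(a) we allow, more generally, a *unimodal cost*. By this we mean a function $L\ge0$ which is non-increasing up to $S_0$ and non-decreasing thereafter, with $r$ and $R$ finite.

The $(s,S)$ policy raises the position to $S$ whenever it is below $s$. Put

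$$u(j)=\sum_{t\ge0}\phi^t(j),\qquad U(x)=\sum_{j\le x}u(j).$$

The cumulative demand enters each level at most once, so $u(j)\le u(0)=1/(1-\phi(0))$. The average cost of the $(s,S)$ policy is

$$a(s,S)=\Big\{K+\sum_{j=0}^{S-s}L(S-j)u(j)\Big\}\Big/U(S-s). \tag{2}$$

The minimum $g$ of (2) is the minimal average cost over all policies, and it is attained with $r\le s\le S\le R$ [*Iglehart*, 1963; *Veinott-Wagner*, 1965; *Johnson*, 1968; see *Tijms*, 1973, section 1]. We call a policy *$\varepsilon$-optimal* if $a(s,S)\le(1+\varepsilon)g$, where $0<\varepsilon\le1$.

Exact methods for minimizing (2) are given in [*Veinott-Wagner*, 1965; *Johnson*, 1968; *Federgruen-Zipkin*, 1984; *Zheng-Federgruen*, 1991]. The last paper shows that optimization costs only a constant factor more than the usual evaluation of one particular policy. *Tijms* [1973] obtains $\varepsilon$-optimal policies, with bounds on $g$, by successive approximations with a varying discount factor. He finds no clear dependence of the number of iterations on $R-r$, and he observes how difficult it is to tell from the iterates that the policy has become optimal.

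All these methods tabulate a function at consecutive stock levels, and the number of levels can be exponential in the length of the data. We ask whether this can be avoided. *Halman et al.* [2009] proved #P-hardness for a finite horizon model in which the demand distribution changes from period to period. They also gave an approximation scheme whose running time is polynomial in the number of periods. These results do not settle the stationary model, which has a single demand distribution and may have exponentially long order cycles. We know of no earlier hardness result for it.

The *data* are the pairs $(j,\phi(j))$ with $\phi(j)>0$ and the numbers $K,h,p$, all rational and in binary, together with $\lambda$ in unary. Their total length is the *size*. Since $L(y)\ge\min(h,p)\,|y-(\lambda+1)\mu|$ and $L(0)=p(\lambda+1)\mu$, we have $[r,R]\subset[-Z,Z]$ for any integer

$$Z\ge(\lambda+1)\mu+\{K+p(\lambda+1)\mu\}/\min(h,p). \tag{3}$$

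We include such a $Z$, in binary, among the data.

We need the following facts from complexity theory.

- PP is the class of problems that ask whether a sum of exponentially many integers, each computable in polynomial time, is positive. With a PP oracle such a sum can be computed exactly [*Fenner-Fortnow-Kurtz*, 1994].
- It is PP-complete to decide whether more than half of all assignments satisfy a Boolean formula [*Gill*, 1977].
- The problem E-MAJSAT asks whether there is an $x$ such that more than half of all $y$ satisfy a given formula $\Phi(x,y)$. It is $\mathrm{NP}^{\mathrm{PP}}$-complete [*Littman-Goldsmith-Mundhenk*, 1998]. That paper uses the same two classes to distinguish plan evaluation from plan existence in probabilistic planning.

The smaller class $\mathrm{P}^{\mathrm{PP}}$ already contains the polynomial hierarchy [*Toda*, 1991].

For a number $\gamma$, define $J_\gamma(s,S)=\sum_{j=0}^{S-s}\{\gamma-L(S-j)\}u(j)$, which is $0$ for $S<s$. Then, for $s\le S$,

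$$a(s,S)-\gamma=\{K-J_\gamma(s,S)\}/U(S-s). \tag{4}$$

When $\{y: L(y)\le\gamma\}$ is a non-empty finite interval $[s_\gamma,t_\gamma]$, put

$$J_\gamma(S)=J_\gamma(s_\gamma,S),\qquad J^*_\gamma=\max\{J_\gamma(S): s_\gamma\le S\le t_\gamma\}.$$

The next lemma is standard in substance [cf. *Zheng-Federgruen*, 1991].

**Lemma 1:**

(a) Let $s\le S$. Then $J_\gamma(s,S)\le J_\gamma(S)$ if $S\le t_\gamma$, and $J_\gamma(s,S)<J_\gamma^*$ if $S>t_\gamma$.

(b) The numbers $g-\gamma$ and $K-J^*_\gamma$ have the same sign (positive, zero or negative).

(c) Every optimal $(s,S)$ policy satisfies $L(S)\le g$.

**Proof:**

If $S\le t_\gamma$, then $J_\gamma(S)=\sum_{j\ge0}\{\gamma-L(S-j)\}^+u(j)$. This gives the first inequality and shows that $J_\gamma^*\ge0$. If $S>t_\gamma$, the renewal equation gives

$$(1-\phi(0))J_\gamma(s,S)=\gamma-L(S)+\sum_{j\ge1}\phi(j)J_\gamma(s,S-j).$$

As $\gamma<L(S)$, the second inequality follows by induction on $S$. Part (b) follows from (a) and (4).

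For (c), note that $L(S_0)\le g\le a(S_0,S_0)\le K+L(S_0)$, so we may take $\gamma=g$. An optimal policy has $J_g(s,S)=K=J_g^*>0$. By (a), this excludes both $S>t_g$ and $S<s_g$. ∎

## 2. The complexity of average cost optimal (s,S) policies

This section shows that the function $a(s,\cdot)$ can encode a counting problem at each of exponentially many order-up-to levels. Throughout, $h$ and $p$ are arbitrary fixed positive rationals, on which constants may depend. The policies given or sought in a computational problem satisfy $-Z\le s\le S\le Z$.

**Condition 1:**

The number $\lceil Z/d_{\min}\rceil$, where $d_{\min}$ is the least positive demand, is included among the data in unary.

Under this condition the number of positive demands in an order cycle is bounded by a polynomial in the size. Hardness under Condition 1 implies hardness without it.

Given a list $v_1,\dots,v_n$ of non-negative integers and an integer $k\ge1$, let

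$$F(x)=\#\{(i_1,\dots,i_k): v_{i_1}+\dots+v_{i_k}=x\}.$$

**Theorem 1:**

Let the list and integers $0\le x_0\le x_1$ and $0\le\tau\le n^k$ be given in binary, and let $k$ be given in unary. Put

$$F^*=\max\{F(x):x_0\le x\le x_1\},\qquad w=\max(1,x_1,v_1,\dots,v_n).$$

In polynomial time one can construct positive integers $B,b$, positive rationals $\gamma,c$, and a model satisfying Condition 1, with $\lambda=0$ and $\max(B,b+x_1)\le Z=O(k^2w)$, such that:

(a) $a(-B,b+x)=\gamma+c\{\tau-F(x)\}/U(b+B+x)$ for $x_0\le x\le x_1$.

(b) $g-\gamma$ has the same sign as $\tau-F^*$.

(c) If $F^*\ge\tau$, every optimal $(s,S)$ policy has $S=b+x$ with $x_0\le x\le x_1$ and $F(x)\ge\tau$. The last inequality is strict if $F^*>\tau$.

**Remark 1:**

Linear costs sum the renewal measure twice, which smooths any structure placed in it. However, the renewal measure enters $J_\gamma(S)$ near two points, $S$ and $S-s$, with opposite signs. We place copies of $F$ near both points so that together they form a second difference. This undoes the two summations.

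**Proof of Theorem 1:**

*The demand distribution.* Define

$$\beta=h/p,\qquad H=1+\beta,\qquad \kappa=\tfrac12\min(1,\beta),\qquad \eta=\kappa/(25H),$$

$$N=k+\lceil1/\beta\rceil,\qquad \ell=3N+3k+1,\qquad B=(N+k)w+2,\qquad b=\ell B+1.$$

Take $\phi(0)=(1-\kappa)/H$. Table 1 gives the conditional distribution of a positive demand. Probabilities are added where values coincide, and $\theta_0,\theta_1$ are chosen below.

Table 1. The positive demands.

| type | value | conditional probability | level |
|---|---|---|---|
| small | $3B+v_i$, $1\le i\le n$ | $\eta/n$ each | $3$ |
| middle | $(3N+1)B+1$ | $2\eta/H$ | $3N+1$ |
| middle | $(3N+2)B$ and $(3N+2)B+2$ | $\eta$ each | $3N+2$ |
| large | $b+x_0$ and $b+x_1$ | $\theta_0$ and $\theta_1$ | $\ell$ |

The small and middle entries have total probability $q=(3+2/H)\eta$, and

$$Hq\le\kappa/5,\qquad q\le1/10. \tag{5}$$

A *word* is a non-empty finite sequence of entries of the table. Its *weight* is the product of their probabilities, its *total* is the sum of their values, and its *level* is the sum of their levels. A word is *rare* if it has no large entry. The rare words have combined weight $q/(1-q)\le2q$.

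Let $m_0$ be the combined weight of the rare words of level less than $\ell$, and $m_1$ that of the rare words of level at most $\ell$. Neither depends on $\theta_0,\theta_1$. Define

$$H\theta_0=\kappa+1-q+m_1-Hm_0,\qquad \theta_1=1-q-\theta_0. \tag{6}$$

By (5), $H\theta_0\ge1+\kappa-3Hq>0$ and

$$H\theta_1=\beta(1-q)-\kappa-m_1+Hm_0\ge\kappa-3Hq>0.$$

So $\phi$ is a probability distribution.

*A formula for $J_\gamma$.* Take $\gamma=L(-B)=p(\mu+B)$, so that $s_\gamma=-B$. The expression

$$p(y+B)^+-(h+p)\sum_j(y-j)^+\phi(j)$$

equals $\gamma-L(y)$ for $y\ge-B$ and vanishes for $y<-B$. Since $u*\phi=u-\phi^0$, we obtain

$$J_\gamma(S)=p\sum_j(S+B-j)^+u(j)-(h+p)\sum_j(S-j)^+\{u(j)-\phi^0(j)\}.$$

In particular, $J_\gamma(S)\le J_\gamma(0)$ for $S<0$.

Let $V(y)$ be the sum over all words of weight times $(y-\text{total})^+$. Then $M(y)=V(y+1)-V(y)$ is the combined weight of the words with total at most $y$. For $j\ge1$, the words with total $j$ have combined weight $(1-\phi(0))u(j)$. Hence $\Lambda(S)=(1-\phi(0))J_\gamma(S)/p$ satisfies

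$$\Lambda(S)=B+\kappa S+V(S+B)-HV(S)\qquad\text{for }S\ge0. \tag{7}$$

*The interval $[b+x_0,b+x_1]$.* The total of any word is at least $B$ times its level. Consider a word of level at most $\ell+1$. Since $2(3N+1)>\ell+1$, at most one of its entries is not small. It has at most $N+k$ small entries, and a large entry can occur only alone. So its total exceeds $B$ times its level by at most $B$. Moreover, residues modulo 3 show the following.

- A word of level $\ell$ is either a single large entry, or consists of $k$ small entries and the entry of level $3N+1$.
- A word of level $\ell+1$ consists of $k$ small entries and one entry of level $3N+2$.

Let $x_0\le x\le x_1$, so that $\ell B\le b+x\le(\ell+1)B$. In $V(b+x)$, words of level less than $\ell$ contribute an affine function of $x$, and words of level greater than $\ell$ contribute nothing. The same holds for $V(b+B+x)$ with $\ell+1$ in place of $\ell$. Put

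$$G(x)=\sum_vF(v)(x-v)^+,\qquad \omega=(k+1)\eta(\eta/n)^k.$$

The factor $k+1$ counts the positions of the middle entry. We find

$$V(b+x)=P_0(x)+\theta_0(x-x_0)+(2\omega/H)G(x),$$

$$V(b+B+x)=P_1(x)+\theta_0(B+x-x_0)+\theta_1(B+x-x_1)+\omega\{G(x+1)+G(x-1)\}.$$

Here $P_0$ and $P_1$ come from the rare words of level less than $\ell$ and at most $\ell$, respectively. They are affine, with slopes $m_0$ and $m_1$.

Substitute these formulas in (7). The affine terms have slope $\kappa+m_1+1-q-Hm_0-H\theta_0$, which vanishes by (6). Also, $G(x+1)-2G(x)+G(x-1)=F(x)$. Thus, for a constant $C$,

$$\Lambda(b+x)=C+\omega F(x)\qquad\text{for }x_0\le x\le x_1. \tag{8}$$

Note that $\omega F(x)\le\omega n^k\le\eta<\kappa/5$.

*The other order-up-to levels.* By (7),

$$\Lambda(S+1)-\Lambda(S)=\kappa+M(S+B)-HM(S).$$

For $0\le S<b+x_0$, only rare words contribute to $M(S)$. So this increment is at least $\kappa-2Hq\ge\kappa/5$.

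Next let $S\ge b+x_1$ and $S+B<2b$. Then $M(S)\ge1-q$. A word counted in $M(S+B)$ has at most one large entry, so

$$M(S+B)\le\frac{q}{1-q}+(1-q)\sum_{i\ge0}(i+1)q^i=\frac{1+q}{1-q}\le1+3q.$$

The increment is therefore at most $\kappa-\beta+4Hq\le-\kappa/5$.

This covers all levels up to $t_\gamma$. Indeed, $L(y)\ge h(y-\mu)$ gives $\beta t_\gamma\le H\mu+B$. No demand exceeds $b+B$, so $H\mu\le(\beta+\kappa)(b+B)$. Hence

$$t_\gamma+B\le\tfrac32b+(\tfrac52+1/\beta)B<2b,$$

because $b>(7+3/\beta)B$. Together with (8), these estimates show that

$$\Lambda(S)<C\qquad\text{for all }S\le t_\gamma\text{ outside }[b+x_0,b+x_1]. \tag{9}$$

In particular, $C>\Lambda(0)=B>0$.

*The set-up cost.* Take

$$K=\frac{p(C+\omega\tau)}{1-\phi(0)},\qquad c=\frac{p\,\omega}{1-\phi(0)}.$$

Then (a) follows from (4) and (8). By (8), (9) and Lemma 1(a), we have $J_\gamma^*=K+c(F^*-\tau)$, which gives (b).

Suppose that $F^*\ge\tau$ and that $(s,S)$ is optimal. Then $g\le\gamma$, so $S\le t_\gamma$ by Lemma 1(c). Hence $J_\gamma(S)\ge J_\gamma(s,S)\ge K$, and the last inequality is strict if $F^*>\tau$. Now (c) follows from (8) and (9).

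*The running time.* The construction uses no value of $F$. Let $\bar v$ be the mean of the list. The words consisting of $i$ small entries have combined weight $\eta^i$ and mean total $i(3B+\bar v)$. Inserting a middle entry of value $d$ and probability $\pi$ multiplies this weight by $(i+1)\pi$ and adds $d$ to the mean. The functions $P_0$ and $P_1$ depend only on these weights and means, for $i\le N+k$. So $\theta_0,\theta_1,C$ and $K$ can be computed exactly in polynomial time.

Finally, $\mu=O(b)$, and $K=O(b)$ by (7), since $M(y)\le2$ for $y<2b$. So (3) holds for some $Z$ with $2b\le Z=O(b)=O(k^2w)$. As $d_{\min}\ge3B$, we have $Z/d_{\min}=O(k)$, and Condition 1 can be met. ∎

The next lemma is the usual encoding of 0–1 equations by digits [cf. *Karp*, 1972].

**Lemma 2:**

Let a Boolean circuit have as inputs an integer $x$ with $l\ge0$ binary digits and a bit string $y$. Let $f(x)$ be the number of $y$ accepted with $x$. In polynomial time one can construct a list, an integer $k$ in unary, and an integer $x_0$, such that $F(x_0+x)=k!\,f(x)$ for $0\le x<2^l$.

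**Proof:**

We may assume that all gates are NAND gates. A bit $z$ is the NAND of $z'$ and $z''$ exactly when $z'+z''+2z+z'''=3$ for some bit $z'''$, which is then unique. Write this equation for every gate, and require the output to be $1$.

We obtain equations $\sum_i c_{ji}z_i=e_j$ in bits $z_1,\dots,z_k$, with $0\le c_{ji}\le2$ and $0\le e_j\le3$. Their solutions correspond one-to-one to the accepted inputs. Number the bits so that $x=\sum_{i\le l}2^{i-1}z_i$, and put $Q=2k+4$. For $1\le i\le k$ and $\xi=0,1$, list the number

$$k2^l\Big(Q^{i-1}+\xi\sum_jc_{ji}Q^{k+j-1}\Big)+\xi\,2^{i-1}\mathbf 1_{\{i\le l\}}.$$

Take $x_0=k2^l(\sum_iQ^{i-1}+\sum_je_jQ^{k+j-1})$.

In a sum of $k$ listed numbers, the last terms add up to less than $k2^l$, and no carries occur in base $Q$. So the sum equals $x_0+x$ exactly when every $i$ is used once, the chosen bits solve the equations, and the first $l$ bits spell $x$. Each solution can be ordered in $k!$ ways. ∎

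Below, two problems are called *equivalent* if each can be solved in polynomial time with an oracle for the other.

**Theorem 2:**

Under Condition 1:

(a) Deciding whether $a(s,S)<\gamma$, for a given policy and rational $\gamma$, is PP-complete.

(b) Deciding whether $g<\gamma$ is $\mathrm{NP}^{\mathrm{PP}}$-complete.

(c) Deciding whether a given $(s,S)$ policy is optimal is $\mathrm{coNP}^{\mathrm{PP}}$-complete.

(d) Computing an optimal $(s,S)$ policy is equivalent to E-MAJSAT.

Without Condition 1, and with $\varepsilon$ given in binary:

(e) The cost $a(s,S)$ can be computed to within $\varepsilon$ in polynomial time with a PP oracle, whereas computing an $\varepsilon$-optimal policy is equivalent to E-MAJSAT.

All hardness assertions hold already for $\lambda=0$.

**Proof:**

*Hardness.* For (a), take a formula in $l'\ge1$ variables. Apply Lemma 2 with $l=0$, and then Theorem 1 with $x_1=x_0$ and $\tau=k!\,2^{l'-1}$. We have $a(-B,b+x_0)<\gamma$ exactly when a majority of the assignments satisfy the formula.

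Now let $\Phi(x,y)$ be an instance of E-MAJSAT, in which $x$ has $l$ bits and $y$ has $l'\ge1$ bits. Let $f_\Phi(x)$ count the satisfying $y$. Adding one bit to each input, we can build a circuit with

$$f(0)=2^{l'}+1,\qquad f(x)=0\ \ (0<x<2^l),\qquad f(2^l+x)=2f_\Phi(x)\ \ (0\le x<2^l).$$

Apply Lemma 2 to this circuit, and then Theorem 1 with $x_1=x_0+2^{l+1}-1$ and $\tau=F(x_0)$. The policy $(-B,b+x_0)$ has cost exactly $\gamma$.

If the answer for $\Phi$ is no, then $x_0$ is the only maximizer of $F$ in $[x_0,x_1]$. Hence $g=\gamma$, and every optimal policy has $S=b+x_0$. If the answer is yes, then $F^*>\tau$. Hence $g<\gamma$, and no optimal policy has $S=b+x_0$. This proves hardness in (b), (c) and (d).

*Upper bounds under Condition 1.* Multiply the numerator and denominator of (2) by $1-\phi(0)$. Expand $u(j)$ as a sum over sequences of at most $2Z/d_{\min}$ positive demands, and expand $L$ as a sum over sequences of $\lambda+1$ demands. All terms are computable in polynomial time, and they have a common denominator of polynomial length.

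So the question whether $J_\gamma(s,S)-K>0$ is in PP. Furthermore, $a(s,S)$ is a rational of polynomial length which can be computed with a PP oracle. Guessing a policy gives the upper bounds in (b) and (c). Binary search for the minimal cost, followed by a digit-by-digit search for a minimizer, gives (d).

Since these costs have polynomial length, there is an $\varepsilon$ of polynomial length for which every $\varepsilon$-optimal policy is optimal. This gives hardness in (e).

*Upper bounds in general.* We invert the generating function numerically [cf. *Abate-Whitt*, 1992]. Let $\hat\phi(z)=\sum_j\phi(j)z^j$. For an integer $t\ge1$, put $\rho=1-1/(4Z)$ and $\nu=4Zt$. Let $z$ run through $\rho$ times the $\nu$-th roots of unity. For $0\le j\le2Z$,

$$\frac1\nu\sum_z\frac{z^{-j}}{1-\hat\phi(z)}=\sum_{i\ge0}u(j+i\nu)\rho^{i\nu}.$$

The right side differs from $u(j)$ by at most $2e^{-t}u(0)$. On the left side, $|z^{-j}|\le2$ and $|1-\hat\phi(z)|\ge(1-\phi(0))/(4Z)$. Thus, using repeated squaring, each term can be computed to polynomially many digits in polynomial time.

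Substitute in (2), and expand $L$ as before. To any polynomial number of digits, the numerator and denominator become exponential sums of terms computable in polynomial time. As the denominator is at least $1$, this proves the first assertion of (e).

An $\mathrm{NP}^{\mathrm{PP}}$ oracle lets us minimize the computed approximation as in (d). Since $g\ge K(1-\phi(0))/(2Z+1)$, polynomially many digits ensure relative error at most $\varepsilon$. ∎

**Remark 2:**

Suppose that policy costs are supplied free of charge in models satisfying Condition 1. By Theorem 2, an optimal policy still cannot be found in polynomial time, unless $\mathrm{P}^{\mathrm{PP}}=\mathrm{NP}^{\mathrm{PP}}$. Under the same assumption there is no polynomial time test that recognizes exactly the optimal policies. This is consistent with [*Zheng-Federgruen*, 1991], where evaluation is itself charged for a table of all stock levels.

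We next bound the effort from below in terms of $R-r$. The strong exponential time hypothesis (SETH) asserts that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT in $n$ variables cannot be solved in time $O(2^{(1-\varepsilon)n})$. Under SETH, for every $\varepsilon>0$ there is a $\delta>0$ such that Subset Sum, with $m$ positive integers and target $T$, cannot be solved in time $O(T^{1-\varepsilon}2^{\delta m})$ [*Abboud et al.*, 2022].

**Theorem 3:**

Assume SETH, and let $0<\varepsilon<1$. Even for $\lambda=0$, no algorithm computes an optimal $(s,S)$ policy in time $(R-r+1)^{1-\varepsilon}$ times a polynomial in the size.

**Proof:**

Split the integers of a Subset Sum instance into $k$ groups of at most $\lceil m/k\rceil$ each. Put $P=k(2T+1)+1$. For every subset of group $i$ with sum $\sigma\le T$, list the number $2\sigma+P(k+1)^{i-1}$, and list it twice when $i=1$. Add one further entry $2T+1+P$, which is counted with group 1. Take

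$$x_0=2T+P\sum_{i=1}^k(k+1)^{i-1},\qquad x_1=x_0+1,\qquad \tau=k!.$$

A sum of $k$ entries equal to $x_0$ or $x_1$ uses one entry from each group. By parity, $F(x_1)=k!$, and $F(x_0)$ is $2\cdot k!$ times the number of solutions of the instance. By Theorem 1(c), an optimal policy has $S=b+x_0$ exactly when a solution exists.

For fixed $k$ we have $R-r=O(T)$. The size and the construction time are polynomial in $2^{m/k}$ and $\log T$, with degree independent of $k$. The supposed algorithm would therefore solve Subset Sum in time $O(T^{1-\varepsilon/2}2^{c'm/k})$, with $c'$ independent of $k$. For large $k$ this contradicts the quoted result. ∎

## 3. Approximations in polynomial time

This section shows that the difficulty disappears when $1/\varepsilon$ is polynomially bounded and, for fixed cost rates, when the largest demand is polynomially bounded.

The main task is to approximate $U$. As in [*Halman et al.*, 2009], we round monotone functions to powers of a number close to 1. Since cycles may be exponentially long, we must also double the time step repeatedly. The error in a distribution can double at each such step. The following comparison shows that, when tails are rounded, the errors in the renewal function merely add.

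Put $X=R-r$ and $\bar U=(X+1)/(1-\phi(0))$, so that $U(X)\le\bar U$. In Lemmas 3 and 4, all sequences are restricted to $\{0,\dots,X\}$ and vanish at negative arguments. Distributions may be defective, with the missing mass placed at $X+1$. For a distribution $\psi$ with $\psi(0)<1$, define $u_\psi$ and $U_\psi$ as in section 1, and let $\bar\psi(x)=1-\sum_{j\le x}\psi(j)$.

**Lemma 3:**

If $\bar\psi\le\bar\psi'\le c\,\bar\psi$, then $U_{\psi'}\le U_\psi\le c\,U_{\psi'}$.

**Proof:**

Stochastically larger demands give a smaller renewal function, which proves the first inequality. Let $\psi''$ be the mixture of $\psi'$, with probability $1/c$, and of zero demand otherwise. Its tail is $\bar\psi'/c\le\bar\psi$, so $U_\psi\le U_{\psi''}$. The generating functions satisfy $1-\hat\psi''=(1-\hat\psi')/c$, so $U_{\psi''}=cU_{\psi'}$. ∎

We now define the iteration. Given a rational $0<\delta\le1$, put

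$$\zeta=\delta/6,\qquad \alpha=1-\zeta/\bar U,\qquad n=\lceil\log_2(\bar U/\zeta^2)\rceil,\qquad c=1+\zeta/(2n+1).$$

Let $\langle\psi\rangle$ be the distribution obtained by rounding each value of $\bar\psi$ up to an integral power of $c$. For a positive function $W$, let $[W]$ be obtained by rounding each value down to such a power. Starting from $\psi_0=\langle\alpha\phi\rangle$ and $W_0=1$, compute

$$\psi_{i+1}=\langle\psi_i*\psi_i\rangle,\qquad W_{i+1}=[W_i+\psi_i*W_i]. \tag{10}$$

**Lemma 4:**

The function $W_n$ is non-decreasing, has $O(n^2/\delta)$ jumps, and satisfies $W_n\le U\le(1+\delta)W_n$. If $\phi$ has $m$ atoms, $W_n$ can be computed in $O(m\log m+n^6/\delta^2)$ arithmetic operations and comparisons.

**Proof:**

The identity $u-u_{\alpha\phi}=(1-\alpha)\,u_{\alpha\phi}*\phi*u$ gives

$$U_{\alpha\phi}\le U\le(1+\zeta)U_{\alpha\phi}.$$

Put $Y_i=u_{\psi_i}*W_i$. Then $Y_0=U_{\psi_0}$, so $Y_0\le U_{\alpha\phi}\le cY_0$ by Lemma 3. Separating the even and odd convolution powers of $\psi_i$ gives

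$$Y_i=u_{\psi_i*\psi_i}*(W_i+\psi_i*W_i).$$

Each $W_i$ is non-decreasing. For non-decreasing $W$, the function $u_\psi*W$ is a non-negative combination of translates of $U_\psi$, so the bounds of Lemma 3 apply to it. The two roundings in (10) thus give

$$Y_{i+1}\le Y_i\le c^2Y_{i+1}.$$

The mass of $\psi_i$ is at most $\alpha^{2^i}$, and

$$\alpha^{2^n}\le\{1+2^n(1-\alpha)\}^{-1}\le\zeta/(1+\zeta).$$

Hence $W_n\le Y_n\le(1+\zeta)W_n$. Altogether,

$$W_n\le U\le(1+\zeta)^2c^{2n+1}W_n\le e^{3\zeta}W_n\le(1+\delta)W_n.$$

The values of $\bar\psi_i$ lie in $[1-\alpha,1]$, and those of $W_i$ lie in $[1,\bar U]$. So each of these functions has $O(n^2/\delta)$ jumps, and we store only the jumps. A step of (10) lists and sorts all pairs of jumps, which takes $O(n^5/\delta^2)$ operations. To form $\psi_0$ we sort the atoms of $\phi$ once. ∎

**Theorem 4:**

(a) Let $L$ be a unimodal cost, let $S_0,r,R$ be given, and let $\phi$ have $m$ atoms. One can compute a policy and bounds satisfying

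$$\underline g\le g\le a(s,S)\le\bar g\le(1+\varepsilon)\underline g \tag{11}$$

with $O(m\log m+\varepsilon^{-2}\log^6(2\bar U/\varepsilon))$ arithmetic operations and comparisons, and $O(\varepsilon^{-1}\log^2(2\bar U/\varepsilon))$ evaluations of $L$.

(b) For the linear costs (1), a policy and bounds satisfying (11) can be computed deterministically in time polynomial in the size and $1/\varepsilon$. Here $h$ and $p$ are part of the data, and Condition 1 is not needed.

**Proof:**

(a) Take $\delta=1/\lceil5/\varepsilon\rceil$ and $W=W_n$ from Lemma 4. Consider a trial value $\gamma$ with $L(S_0)<\gamma\le L(S_0)+K$. By bisection, find the non-empty intervals

$$[s_i,t_i]=\{y:L(y)\le i\delta\gamma\},\qquad 1\le i\le1/\delta.$$

They lie in $[r,R]$. For $s_\gamma\le S\le t_\gamma$, put

$$\tilde J(S)=\delta\gamma\Big(W(S-s_\gamma)+\sum_i\{W(S-s_i)-W(S-t_i-1)\}\Big).$$

We claim that

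$$J_\gamma(S)\le\tilde J(S)\le J_\gamma(S)+3\delta\gamma\,U(S-s_\gamma). \tag{12}$$

On $[s_\gamma,t_\gamma]$, the function $\delta\gamma\sum_i\mathbf 1_{[s_i,t_i]}$ lies between $\gamma-L$ and $\gamma-L+\delta\gamma$. Therefore

$$\delta\gamma\sum_i\{U(S-s_i)-U(S-t_i-1)\}$$

lies between $J_\gamma(S)$ and $J_\gamma(S)+\delta\gamma U(S-s_\gamma)$. Replacing $U$ by $W$ changes each of the at most $1/\delta$ differences by at most $\delta W(S-s_\gamma)$. This proves (12).

The function $\tilde J$ has $O(n^2/\delta^2)$ jumps, and we maximize it by sorting them. If its maximum is less than $K$, then $g>\gamma$ by Lemma 1(b). Otherwise, (4) and (12) show that a maximizer $S$ satisfies $a(s_\gamma,S)\le(1+3\delta)\gamma$.

Start with $\gamma^-=L(S_0)+K/\bar U$, with $\gamma^+=L(S_0)+K$, and with the policy $(S_0,S_0)$. Apply the test to the midpoint $\gamma$ of $\gamma^-$ and $\gamma^+$. In the first case replace $\gamma^-$ by $\gamma$. In the second case replace $\gamma^+$ by $\gamma$ and keep the new policy. At every stage,

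$$\gamma^-\le g\le a(s,S)\le(1+3\delta)\gamma^+.$$

After $\lceil\log_2(\bar U/\delta)\rceil$ tests we have $\gamma^+\le(1+\delta)\gamma^-$. Since $(1+3\delta)(1+\delta)\le1+\varepsilon$, this gives (11). There are $O(n)$ tests, each using $O(n/\delta)$ evaluations of $L$ and $O(n^3/\delta^2)$ operations.

(b) Write $\Phi$ for the distribution function of $\phi^{\lambda+1}$. Then

$$L(y)=h\sum_{j<y}\Phi(j)+p\sum_{j\ge y}\{1-\Phi(j)\}.$$

The functions $\Phi$ and $1-\Phi$ arise from the indicators of $\{j\ge0\}$ and $\{j<0\}$ by $\lambda+1$ convolutions with $\phi$. Compute them separately. After each convolution, round the positive values down to powers of $1+\delta/(2\lambda+2)$.

The results are monotone lower bounds, correct to within a factor $1+\delta$. Their positive values are at least $(\phi_{\min}/2)^{\lambda+1}$, where $\phi_{\min}$ is the least positive probability. So they have polynomially many jumps.

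Substituting them gives an explicit convex function $\tilde L$ with $\tilde L\le L\le(1+\delta)\tilde L$. Its $S_0,r,R$ lie in $[-2Z,2Z]$ and can be found by bisection. Apply (a) to $\tilde L$, and multiply the upper bound by $1+\delta$. By (2), this gives (11) with the factor $(1+\varepsilon)(1+\delta)\le1+2\varepsilon$, so it suffices to start from $\varepsilon/2$. The values stored in (10) are powers of $c$ with polynomially bounded exponents. Hence all numbers have polynomial length. ∎

**Theorem 5:**

For the linear costs (1), a policy and bounds satisfying (11) can be computed in time polynomial in the size, $\log(1/\varepsilon)$, $p/h$ and the largest demand $d$.

**Proof:**

We use the bisection in the proof of Theorem 4(a). For a trial value $\gamma$, it suffices to list polynomially many levels that include a maximizer of $J_\gamma$, and to evaluate $J_\gamma$ there to polynomially many digits.

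Put $A=(\lambda+1)d$, $s=s_\gamma$ and $\sigma=\max(-s,0)$. The function $L$ is affine on each side of $[0,A]$ and can be computed exactly. Also, $s\le A$. Write $J_\gamma=u*\chi$, where $\chi(y)=\{\gamma-L(y)\}\mathbf 1_{\{y\ge s\}}$.

The increment $\chi(y+1)-\chi(y)$ is zero for $y<s-1$ and lies in $[0,p]$ for $y=s-1$. It equals $p$ for $s\le y<0$, lies in $[-h,p]$ for $0\le y<A$, and equals $-h$ for $y\ge A$. Hence $J_\gamma$ is non-decreasing up to $0$. For $S\ge A$,

$$J_\gamma(S+1)-J_\gamma(S)=p\{U(S+\sigma)-U(S)\}-hU(S-A)+E,$$

where $|E|\le(h+p)\{U(S)-U(S-A)\}+pu(0)$. Wald's identity gives $x<\mu U(x)\le x+d$ for $x\ge0$. Consequently,

$$\big|\mu\{J_\gamma(S+1)-J_\gamma(S)\}-(p\sigma-hS)\big|\le4(h+p)A.$$

By Lemma 1(a), the maximizers of $J_\gamma$ over $S\ge s$ lie in $[s_\gamma,t_\gamma]$. By the above, one of them lies in $[0,A]$ or within $4(1+p/h)A+1$ of $p\sigma/h$. This gives the required list.

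The second difference of $\chi$ has at most $A+3$ non-zero values. So $J_\gamma(S)$ is an explicit linear combination of that many values of $v(j)=\sum_{i\le j}U(i)$, with $j\le2Z$. When $j\ge0$ increases by one, the vector

$$(u(j),\dots,u(j-d+1),U(j),v(j))$$

is multiplied by a fixed non-negative matrix. Its $t$-th power has row sums $O(t^2)$, since $u(j)$ is a weighted average of its $d$ predecessors for $j\ge1$.

Compute the required powers by repeated squaring with rounding. Each of the $O(\log Z)$ multiplications enlarges the error by a factor polynomial in $Z$. So polynomially many guard digits suffice. ∎

## 4. Computational considerations

Table 2 collects the results for fixed linear cost rates and a lead time written in unary. In every row the set-up cost is written in binary.

Table 2. The complexity of finding an $\varepsilon$-optimal (s,S) policy.

| demand values | $1/\varepsilon$ | complexity |
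|---|---|---|
| binary | unary | polynomial (Theorem 4) |
| unary | binary | polynomial (Theorem 5) |
| binary | binary | equivalent to an $\mathrm{NP}^{\mathrm{PP}}$-complete problem (Theorem 2) |

The role of $R-r$ thus depends on the stop criterion. With a prescribed relative gap between bounds on $g$, as in [*Tijms*, 1973], the dependence on $R-r$ can be made polylogarithmic. Exact optimality requires time $(R-r)^{1-o(1)}$ under SETH, in the sense of Theorem 3.

These are worst-case results. The hard models have competing policies whose costs are extremely close, as Theorem 4 shows they must. We have not tested the approximation methods numerically, and we do not claim that they are faster than tabulation when $R-r$ is small.

Two questions remain open. Without Condition 1, exact optimization is $\mathrm{NP}^{\mathrm{PP}}$-hard, but our matching upper bound covers only polynomially many digits of accuracy. Also, we do not know whether Theorem 4(b) remains true when the lead time is written in binary.
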